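\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\Y{\mathcal{Y}}
\def\K{\mathbf{K}}
\def\1{\mathbf{1}}
\def\e{\mathrm{e}}
\def\ii{\mathrm{i}}
\def\ee{\varepsilon}
\def\rd{\,\mathrm{d}}
\numberwithin{equation}{section}

\begin{document}
\title{Which Martingales Are Filtered Arcade Martingales?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A filtered arcade martingale (FAM) estimates its own terminal value from an observation corrupted by independent additive noise. The noise may be driven by any continuous process, and we ask which martingales this freedom produces. A diffusion martingale with non-singular terminal law is a FAM, for some driver, if and only if its volatility solves an explicit partial differential equation. It is then a time-changed F\"ollmer martingale. Hence no driver produces geometric Brownian motion, or a standard stretched Brownian motion with such a terminal law that is not a Brownian motion. In contrast, every continuous martingale from a point to a given law is a FAM exactly when that law is carried by at most two points. Between atomless marginals, the FAMs are dense among all continuous martingales. For irreducible, absolutely continuous marginals, information-based martingale optimal transport with a free driver has the martingale Benamou--Brenier value, and has no optimiser unless the marginals differ by a Gaussian convolution.
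\end{abstract}

\noindent{\bf AMS2020}: 60G44, 60G35, 60J60, 49Q22, 62B05.

\section{Introduction}
Filtered arcade martingales (FAMs) were introduced by Kassis and Macrina \cite{KM1}, following the information-based approach of \cite{BHM}, as a way of joining prescribed random variables by a martingale. A FAM has two inputs: the coupling of its endpoints, and a noise that hides the terminal value. In information-based martingale optimal transport (IB-MOT) \cite{KM2}, a Gauss--Markov driver for the noise is fixed and the expected integrated volatility is maximised over couplings. The martingale Benamou--Brenier problem (MBB) \cite{BBHK} maximises the same quantity over all It\^o martingales with the given marginals. For irreducible marginals, its solution is the standard stretched Brownian motion (ssBm). Remark 3.10 of \cite{KM2} asks whether an ssBm is a FAM for the Brownian driver, and gives numerical evidence to the contrary for geometric Brownian motion.

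The definition of a FAM, however, admits every continuous driver. What restriction is placed on a martingale by the mere fact that the noise is additive and independent? This paper gives three answers.
\begin{enumerate}
\item Among diffusions with non-singular terminal law, non-Gaussian drivers produce nothing new, and the FAMs are characterised by an equation for the volatility (Theorem \ref{rigid}). The question in \cite{KM2} is settled as a by-product (Corollary \ref{ssbm}).
\item For a deterministic initial value, there is no restriction if and only if the terminal law is carried by at most two points (Theorem \ref{two}).
\item For atomless marginals, the restriction disappears on taking the closure (Theorem \ref{dense}). Optimising the driver then closes the gap between IB-MOT and MBB (Theorem \ref{value}).
\end{enumerate}

The closest earlier work is that of Backhoff, Beiglb\"ock, Bifronte and Ley \cite{BBBL}. They identify the continuous-time version of the martingale Schr\"odinger bridge of \cite{NW} with a F\"ollmer martingale, and represent it as a filter in Brownian noise. Theorem \ref{rigid} is a converse that holds for all noises at once. The volatility equation of the Brownian filter is known, see \cite{EKV}. What is new is that it is necessary when nothing is assumed about the law of the noise. This is reminiscent of the classification of exponential location families \cite{Ferguson}. Campbell and Engelund \cite{CE} realise $[0,1]$-valued martingale diffusions as posteriors in tests between two drifts of a diffusion. Theorem \ref{two} requires no Markov property and yields independent additive noise. The canonical noise distributions of \cite{AV} are a static relative of it. The density proof stores information in the fine structure of an atomless random variable, a device familiar from the density of Monge couplings, see for instance \cite{BL}.

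We recall the definitions from \cite{KM1,KM2}, for one arc on $[0,1]$. Let $X=(X_0,X_1)$ be integrable, with $X_0\sim\mu$, $X_1\sim\nu$ and $\E[X_1\mid X_0]=X_0$. We write $\pi_x$ for the law of $X_1$ given $X_0=x$. Interpolating coefficients are continuous functions $g_0,g_1$ on $[0,1]$ with $g_i(j)=\1_{\{i=j\}}$ for $i,j\in\{0,1\}$.

\begin{defn}
An $X$-randomised arcade process ($X$-RAP) is a process
\begin{equation}
I_t=g_0(t)X_0+g_1(t)X_1+A_t,\qquad A_t=D_t-f_0(t)D_0-f_1(t)D_1,
\end{equation}
where $(f_0,f_1)$ and $(g_0,g_1)$ are interpolating coefficients, and the driver $(D_t)$ is continuous and independent of $X$. Its FAM is $M_t=\E[X_1\mid\F^I_t]$, where $\F^I_t=\sigma(I_u:u\leqslant t)$.
\end{defn}

Every continuous process $(A_t)$ that is independent of $X$ and vanishes at $0$ and $1$ is an admissible noise: take $f_0+f_1=1$ and let $D_t-A_t$ be an independent Gaussian constant. A process is a \emph{FAM in law} if it has the finite-dimensional distributions of a FAM, for some coupling, driver and coefficients. The \emph{Brownian FAM} corresponds to $I_t=(1-t)X_0+tX_1+\beta_t$, where $(\beta_t)$ is a standard Brownian bridge. In that case
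\begin{equation}\label{brown}
\F^I_t=\sigma\big(X_0;\ uX_1+B_u: u\leqslant t/(1-t)\big)
\end{equation}
for a standard Brownian motion $(B_u)$ independent of $X$.

\section{Diffusions that are filtered arcade martingales}

\begin{defn}
A continuous martingale $(M_t)_{t\in[0,1]}$ is a diffusion martingale if there are an open interval $J$ and a smooth function $\sigma:(0,1)\times J\to(0,\infty)$ such that, almost surely, $M_t\in J$ and $\mathrm{d}\langle M\rangle_t=\sigma(t,M_t)^2\rd t$ for $0<t<1$.
\end{defn}

Let $L=\partial_t+\frac12\sigma^2\partial_m^2$. We use the following standard facts. In any filtration in which $(M_t)$ is a martingale, $\int\mathrm{d}M/\sigma$ has Brownian increments. By pathwise uniqueness, $(M_t)$ is then strong Markov in that filtration after time $0$. Distributional solutions of Kolmogorov's equations are smooth and obey the strong maximum principle. In particular, $M_t$ has a smooth positive density $p(t,\cdot)$ on $J$. We first record that the posterior law of $M_1$ has strictly monotone likelihood ratios.

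\begin{prop}\label{mlr}
Let $(M_t)$ be a diffusion martingale in a filtration $(\F_t)$, with $M_1\sim\nu$. There are a Borel set $\Y$ with $\nu(\Y)=1$ and a Borel function $\ell:(0,1)\times J\times\Y\to(0,\infty)$, smooth in its first two arguments, such that
\begin{equation}\label{post}
\P[M_1\in\mathrm{d}y\mid\F_t]=\ell(t,M_t,y)\,\nu(\mathrm{d}y),\qquad 0<t<1.
\end{equation}
For $y<y'$ in $\Y$, the ratio $r_{y,y'}=\ell(\cdot,\cdot,y')/\ell(\cdot,\cdot,y)$ satisfies $\partial_m r_{y,y'}>0$.
\end{prop}

\begin{proof}
Let $\P^y$ be the law of $(M_t)$ given $M_1=y$, and put $\Lambda_y(\mathrm{d}t,\mathrm{d}m)=\mathrm{d}t\,\P^y[M_t\in\mathrm{d}m]/p(t,m)$. For bounded Borel $\varphi$, the measure $\int\varphi(y)\Lambda_y\,\nu(\mathrm{d}y)$ has density $\E[\varphi(M_1)\mid M_t=m]$, which is annihilated by $L$. Using a countable dense set of test functions, we get $L\Lambda_y=0$ for $\nu$-almost every $y$. So $\Lambda_y$ has a smooth density $\ell(\cdot,\cdot,y)$. By path continuity, $\P^y[M_t\in\mathrm{d}m]=\ell(t,m,y)p(t,m)\rd m$ for every $t$, and the strong maximum principle gives $\ell>0$. Eq.~\eqref{post} follows from the Markov property.

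For monotonicity we use the switching argument of \cite{KMcG}. Write $P(\Delta,C)=\P[M_t\in\Delta,\,M_1\in C]$. Suppose that $\Delta$ lies to the left of $\Delta'$, and $C$ to the left of $C'$. Exchanging two independent copies of $(M_t)$ at their first meeting after $t$ gives
\[
P(\Delta,C')\,P(\Delta',C)\leqslant P(\Delta,C)\,P(\Delta',C').
\]
Let $t$ be rational, let $\Delta,\Delta'\subset J$ be open intervals with rational endpoints, and set $R(y)=\P^y[M_t\in\Delta']/\P^y[M_t\in\Delta]$. For rational $q$ and $z$, the inequality shows that one of the sets $\{R>q\}\cap(-\infty,z]$ and $\{R<q\}\cap(z,\infty)$ is $\nu$-null. Once these countably many null sets are removed, every such $R$ is non-decreasing. Shrinking the intervals and using continuity in $t$ yields $\partial_mr_{y,y'}\geqslant0$.

The ratio $r=r_{y,y'}$ solves $Lr+\sigma^2\,\partial_m\ln\ell(\cdot,\cdot,y)\,\partial_mr=0$, so $\partial_mr$ also solves a linear backward parabolic equation. If $\partial_m r$ vanished at a point $(t_0,m_0)$, it would vanish for all $t\geqslant t_0$. Then $M_t$ would have the same law under $\P^y$ and $\P^{y'}$ for $t_0\leqslant t<1$. This is impossible, since the limits at time $1$ are $y$ and $y'$.
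\end{proof}

We also need the Brownian filter, see Section 2 of \cite{EKV}. Let $Y\sim\nu$ be integrable and non-degenerate, and let $\eta_s=sY+B_s$ with $(B_s)$ independent of $Y$. For $s>0$,
\begin{equation}\label{filter}
\E[Y\mid\eta_u:u\leqslant s]=k(s,\eta_s),\qquad k(s,\eta)=\partial_\eta\ln\int\e^{\eta y-sy^2/2}\,\nu(\mathrm{d}y).
\end{equation}
Moreover, $\mathrm{d}\eta_s=k(s,\eta_s)\rd s+\mathrm{d}W_s$, where $(W_s)$ is the innovations process. The map $k(s,\cdot)$ is an increasing bijection from $\R$ onto the interior of the convex hull of the support of $\nu$. The filter has local volatility $V$, defined by $V(s,k(s,\eta))=\partial_\eta k(s,\eta)$, and
\begin{equation}\label{Veq}
\partial_sV+\tfrac12V^2\,\partial_m^2V+V^2=0 .
\end{equation}

\begin{thm}\label{rigid}
Let $(M_t)$ be a diffusion martingale whose terminal law $\nu$ is not singular with respect to Lebesgue measure. The following are equivalent.
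\begin{enumerate}
\item[(i)] $(M_t)$ is a FAM in law.
\item[(ii)] There is a smooth $c:(0,1)\to(0,\infty)$, with $\int_0^tc(u)^2\rd u$ finite for $t<1$ and infinite for $t=1$, such that
\begin{equation}\label{pde}
\partial_t\sigma+\tfrac12\sigma^2\,\partial_m^2\sigma=\frac{c'}{c}\,\sigma-c\,\sigma^2\qquad\text{on }(0,1)\times J .
\end{equation}
\item[(iii)] Up to a deterministic time change by an increasing homeomorphism of $[0,1]$, $(M_t)$ has the law of a Brownian FAM whose coupling satisfies $\pi_x(\mathrm{d}y)\propto\e^{h(x)y}\rho(\mathrm{d}y)$ for a function $h$ and a measure $\rho$.
\end{enumerate}
\end{thm}

The couplings in (iii) have the Gibbs form of the martingale Schr\"odinger bridge \cite{NW}, and the processes in (iii) are the time-changed F\"ollmer martingales of \cite{BBBL}.

\begin{proof}
A time change of a RAP is a RAP, so (iii) implies (i). We prove that (i) implies (ii) in five steps. The idea is that translations of the signal act on the state space $J$, and so provide a coordinate in which the noise has independent increments.

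\emph{1. Equivalence of the translates.} We take $(M_t)$ to be a continuous version of a FAM. By Eq.~\eqref{post}, $\pi_x$ is equivalent to $\nu$ for almost every $x$. Conditioning on $X_0=x$ changes neither $\sigma$ nor the law of the noise, so we may assume that $X_0$ is constant.

We work on $C[0,1]$ with its canonical filtration $(\G_t)$. Let $\Q_y$ be the law of $yg_1+A$, let $\P=\int\Q_y\,\nu(\mathrm{d}y)$, and choose $M_t$ to be $\G_t$-measurable. The shift $\theta_a\omega=\omega+ag_1$ preserves $\G_t$ and maps $\Q_y$ to $\Q_{y+a}$. After a null set is removed from $\Y$, Bayes' rule and Eq.~\eqref{post} give
\begin{equation}\label{lik}
\frac{\mathrm{d}\Q_y}{\mathrm{d}\P}\bigg|_{\G_t}=\ell(t,M_t,y),\qquad y\in\Y,\quad 0<t<1 .
\end{equation}
This holds first for rational $t$, and then for all $t$ by martingale convergence.

The set $\Y$ has positive Lebesgue measure. By Steinhaus' theorem, so has $\Y\cap(\Y-a)$ whenever $|a|<\delta$, for some $\delta>0$. The numbers $a$ for which $\Q_a$ is equivalent to $\Q_0$ on $\G_t$ form a group containing $\Y-\Y$, and this group is therefore $\R$. Thus $\P$ and all the $\Q_a$ have the same null sets in $\G_t$ for $t<1$, and the shifts preserve these null sets.

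\emph{2. A coordinate that commutes with the shifts.} Let $|a|<\delta$ and pick $y<y'$ in $\Y\cap(\Y-a)$. On $\G_t$, we have $(\mathrm{d}\Q_{y'+a}/\mathrm{d}\Q_{y+a})\circ\theta_a=\mathrm{d}\Q_{y'}/\mathrm{d}\Q_y$. That is,
\[
r_{y+a,\,y'+a}(t,M_t\circ\theta_a)=r_{y,y'}(t,M_t)\quad\text{a.s.}
\]
Both $M_t$ and $M_t\circ\theta_a$ have full support in $J$, so the two strictly increasing ratios have the same range. Inverting the first, we obtain increasing homeomorphisms $\phi_a(t,\cdot)$ of $J$, continuous in $t$, with
\[
M_t\circ\theta_a=\phi_a(t,M_t)\quad\text{a.s.}
\]
This identity determines $\phi_a$. By composition it extends to all $a\in\R$, and $\phi_{a+b}(t,\cdot)=\phi_a(t,\phi_b(t,\cdot))$.

Now let $0<a<\delta$ and $y,y+a\in\Y$. The density of $\Q_{y+a}$ with respect to $\Q_y$ on $\G_t$ is strictly increasing in $M_t$. Hence, for $m\in J$,
\[
\Q_{y+a}[M_t\leqslant m]<\Q_y[M_t\leqslant m]=\Q_{y+a}[M_t\leqslant\phi_a(t,m)],
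\]
and so $\phi_a(t,m)>m$. Fix $m_*\in J$. The map $\Phi_t(a)=\phi_a(t,m_*)$ is strictly increasing. It is continuous at some point, and hence at all points by the group property. Its limits at $\pm\infty$ are not in $J$, because $\phi_1(t,\cdot)$ has no fixed point. Thus $\Phi_t$ is a homeomorphism from $\R$ onto $J$, continuous in $t$. The process $Z_t=\Phi_t^{-1}(M_t)$ is continuous on $(0,1)$, and for every $a\in\R$,
\begin{equation}\label{equi}
Z_t\circ\theta_a=Z_t+a\quad\text{a.s.}
\end{equation}
The law of $Z_t$ is equivalent to all its translates, and hence to Lebesgue measure.

\emph{3. Independent increments.} Let $\Psi$ be a bounded Borel function of finitely many differences $Z_u-Z_t$ with $u\leqslant t$, and write $\E[\Psi\mid Z_t]=\psi(Z_t)$. The density \eqref{lik} is a function of $Z_t$, so $\E_{\Q_y}[\Psi\mid Z_t]=\psi(Z_t)$ for $y\in\Y$. By Eq.~\eqref{equi}, this reads
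\[
\E_{\Q_0}[\Psi\mid Z_t]=\psi(Z_t+y),\qquad y\in\Y.
\]
Every element of $\Y-\Y$, and hence every real number, is therefore a period of $\psi$ up to Lebesgue-null sets. So $\psi$ is constant almost everywhere. By the Markov property, $(Z_u-Z_t)_{u\leqslant t}$ is independent of $(M_u)_{t\leqslant u\leqslant1}$ under $\P$.

In particular, $(Z_t)$ is continuous and has independent increments. By L\'evy's theorem \cite[Theorem 13.4]{Kallenberg}, the increments are Gaussian, with continuous means and variances. We centre them by subtracting a continuous function from $(Z_t)$, which preserves Eq.~\eqref{equi}.

\emph{4. The terminal value.} For $u<t$, independence gives
\[
|\E[\e^{\ii\lambda Z_u}]|\leqslant\exp\big(-\tfrac12\lambda^2\,\mathrm{Var}[Z_u-Z_t]\big).
\]
Taking $\lambda$ small shows that the variances stay bounded as $t\uparrow1$. Hence $Z_t$ converges $\P$-almost surely to some $Z_1$. The process $(Z_t-Z_1)$ is centred Gaussian and independent of $(Z_1,X_1)$. Its covariance is $v(\max(u,t))$, where $v$ is continuous and decreases to $0$ at time $1$.

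By Eq.~\eqref{equi}, $Z_t-X_1$ is independent of $X_1$, and so is the limit $N=Z_1-X_1$. Take an independent copy, marked by primes. If $Z_1<Z_1'$, then $M_t<M_t'$ for $t$ near $1$, so $X_1\leqslant X_1'$. Therefore
\[
\P[0<X_1-X_1'<N'-N]=0 .
\]
Since $\nu$ is not singular, $\P[0<X_1-X_1'<\ee]>0$ for every $\ee>0$. It follows that $N$ is constant, and we may take $N=0$. Also $v>0$ on $(0,1)$, since $Z_t$ has a density under every $\Q_y$.

\emph{5. The equation.} Put $s(t)=1/v(t)$. Jointly with $X_1$, the process $s(t)Z_t$ has the law of $s(t)X_1+B_{s(t)}$. Since $M_t=\E[X_1\mid Z_t]$, the process $(M_t)$ is the filter \eqref{filter} run on the clock $s$. Comparing quadratic variations gives
\[
\sigma(t,M_t)^2\rd t=V(s(t),M_t)^2\rd s(t).
\]
So $s$ is continuously differentiable. As $M_t$ has full support, $s'(t)=\sigma(t,m)^2/V(s(t),m)^2$ for all $m\in J$, and $s$ is smooth. With $c=\sqrt{s'}$ we have
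\begin{equation}\label{subst}
\sigma(t,m)=c(t)\,V(s(t),m),
\end{equation}
and under this substitution Eq.~\eqref{Veq} is equivalent to Eq.~\eqref{pde}. The conditions on $\int c^2$ hold because $s>0$ and $s(1-)=\infty$. This proves (ii).

\medskip
It remains to show that (ii) implies (iii). Let $s(t)=\int_0^tc(u)^2\rd u$ and $\widetilde M_{s(t)}=M_t$, with natural filtration $(\F_s)$. Define $V$ by Eq.~\eqref{subst}, so that $\mathrm{d}\widetilde M_s=V(s,\widetilde M_s)\rd W_s$. Eq.~\eqref{Veq} is the compatibility condition for the system
\[
\partial_mq=1/V,\qquad\partial_sq=m+\tfrac12\partial_mV .
\]
For a solution $q$, It\^o's formula shows that $\eta_s=q(s,\widetilde M_s)$ satisfies $\mathrm{d}\eta_s=\widetilde M_s\rd s+\mathrm{d}W_s$.

We claim that $q(s,J)=\R$. Fix $m_*\in J$ and $0<r<s$. On $[r,s]$, the process $\eta_u-q(u,m_*)$ has unit volatility, and its drift is bounded below by a constant while it is positive. It is positive at time $r$ with positive probability. By comparison with a Brownian motion with constant drift, $\eta_s$ is unbounded above. The same argument shows that it is unbounded below.

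Let $k(s,\cdot)$ now denote the inverse of $q(s,\cdot)$. Since $k(s,\eta_s)$ is a martingale, $\partial_sk+\frac12\partial_\eta^2k+k\,\partial_\eta k=0$ on $(0,\infty)\times\R$. By the Cole--Hopf transformation, $k=\partial_\eta\ln H$ for a positive solution of $\partial_sH+\frac12\partial_\eta^2H=0$. By the theorem of Widder and of Robbins and Siegmund, see \cite[Remark 2.3]{EKV}, every such solution has the form $H(s,\eta)=\int\e^{\eta y-sy^2/2}\rho(\mathrm{d}y)$ for a measure $\rho$.

After any time $r>0$, the process $(\eta_s)$ thus solves the same stochastic differential equation as the observation in a Brownian filter with prior proportional to $\e^{\eta_ry-ry^2/2}\rho(\mathrm{d}y)$. Moreover, $\eta_s/s\to M_1$ as $s\to\infty$. By uniqueness in law, this prior is the law of $M_1$ given $\F_r$, and $(\eta_{r+u}-\eta_r-uM_1)_{u\geqslant0}$ is a Brownian motion independent of $\F_r\vee\sigma(M_1)$.

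Let $r\downarrow0$. Then $\eta_r$ has a limit $\eta_0$, and $B_u=\eta_u-\eta_0-uM_1$ is a Brownian motion independent of $(M_0,M_1)$. By backward martingale convergence, the law of $M_1$ given $\F_{0+}$ is proportional to $\e^{\eta_0y}\rho(\mathrm{d}y)$. Its mean is $M_0$. This mean is strictly increasing in $\eta_0$, since $k$ is non-constant and so $\rho$ is not a point mass. Hence $\eta_0=h(M_0)$ for a function $h$, and
\[
\widetilde M_s=\E[M_1\mid M_0;\ uM_1+B_u:u\leqslant s].
\]
By Eq.~\eqref{brown}, this is (iii), with time change $s/(1+s)$.
\end{proof}

An ssBm is a martingale $S_t=\E[F(W_1)\mid W_t]=f(t,W_t)$, where $F$ is non-decreasing and non-constant, and $(W_t)$ is a Brownian motion with an arbitrary initial law. For convexly ordered marginals with finite second moments, MBB has a solution that is unique in law. If the pair is irreducible, this solution is the unique ssBm with these marginals \cite{BBHK}.

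\begin{coro}\label{ssbm}
Let $(\mu,\nu)$ be irreducible, with finite second moments, and let $(S_t)$ be its ssBm.
\begin{enumerate}
\item If $\nu$ is not singular, then $(S_t)$ is a FAM in law if and only if $\nu=\mu*\mathcal N(0,a^2)$ for some $a>0$.
\item For arbitrary $\nu$, $(S_t)$ has the law of a Brownian FAM if and only if $\nu=\mu*\mathcal N(0,1)$.
\end{enumerate}
\end{coro}

\begin{proof}
The ssBm is a diffusion martingale with $\sigma(t,f(t,w))=\partial_wf(t,w)$. Since $\partial_wf$ solves the backward heat equation, $L\sigma=0$. Eq.~\eqref{pde} then gives $\sigma=c'/c^2$, which does not depend on $m$. Using $L\sigma=0$ again, $\sigma$ is a constant $a$, so $\nu=\mu*\mathcal N(0,a^2)$. For a Brownian FAM, Step 5 applies conditionally on $X_0$ with $s(t)=t/(1-t)$, without any assumption on $\nu$. Then $c=1/(1-t)$ and $a=1$.

Conversely, $X_0+aB_t$ is an ssBm. It equals $(1-t)X_0+tX_1+a\beta_t$, so it is a RAP that coincides with its own FAM.
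\end{proof}

\begin{coro}
Let $(M_t)$ be a diffusion martingale with non-singular terminal law, whose volatility $\sigma$ does not depend on time. If $(M_t)$ is a FAM in law, then $\sigma$ is constant. In particular, geometric Brownian motion is not a FAM for any driver.
\end{coro}

\begin{proof}
Eq.~\eqref{pde} reads $\frac12\sigma\sigma''=c'/c-c\,\sigma$. If $\sigma(m)\neq\sigma(m')$, subtracting the equations at $m$ and $m'$ shows that $c$ is constant. This contradicts $\int_0^1c(u)^2\rd u=\infty$.
\end{proof}

\section{FAMs for two-point measures}
We turn to what non-Gaussian drivers can achieve. Our constructions rest on the fact that any side information about the noise can be written into the paths of a single RAP.

\begin{prop}\label{code}
Let $\tau\in[0,1)$. Let $(N_t,\Xi_t)_{\tau<t<1}$ be a continuous process independent of $X$, where $N_t$ is real, $N_t\to0$ as $t\uparrow1$, and $\Xi_t$ takes values in a Polish space. Then there is an $X$-RAP such that, for all $t<1$,
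\begin{equation}\label{filt}
\F^I_t=\sigma(X_0;\ X_1+N_u,\ \Xi_u:\ \tau<u\leqslant t).
\end{equation}
\end{prop}

\begin{proof}
Let $(t_n)_{n\in\Z}$ increase strictly from $\tau$ to $1$. For $u\in[t_n,t_{n+1}]$, let $\iota_n(u)$ be the image of the stopped path $(N_{r\wedge u}-N_{t_n},\Xi_{r\wedge u})_{r\in[t_n,t_{n+1}]}$ under a fixed Borel injection into $[0,1]$. On $[t_n,t_{n+1}]$, set
\[
\widetilde N_t=N_{t_{n-1}}+\frac{t-t_n}{t_{n+1}-t_n}\,(N_{t_n}-N_{t_{n-1}})+(t-t_n)(t_{n+1}-t)\int_{t_n}^t\iota_n(u)\rd u .
\]
This process is continuous and tends to $0$ at time $1$. For $n<0$, choose $C_n\geqslant1$ with $\P[\max_{[t_n,t_{n+1}]}|\widetilde N|>C_n]\leqslant2^n$. Let $g_1$ be continuous, zero on $[0,\tau]$ and positive afterwards, with $g_1(1)=1$ and $g_1\leqslant2^n/C_n$ on these intervals. By the Borel--Cantelli lemma, $A=g_1\widetilde N$ extends continuously by zero to $[0,\tau]$, outside a null set that we discard. Put $I_t=(1-t)X_0+g_1(t)X_1+A_t$.

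The path of $I$ on $[0,t]$ is a Borel function of the data on the right of Eq.~\eqref{filt}. This function is injective. Indeed, the path determines $X_0$, and then $X_1+\widetilde N$ on $(\tau,t]$. The value and the right derivative at each $t_n<t$ give $X_1+N_{t_{n-1}}$ and $X_1+N_{t_n}$. The remainder gives $\iota_n(u)$ for almost every $u\leqslant t$ in $[t_n,t_{n+1}]$, and hence, by continuity, the rest of the data. An injective Borel map between Polish spaces has a Borel inverse on its range, so the two $\sigma$-algebras agree.
\end{proof}

\begin{thm}\label{two}
Let $\nu$ have mean $x$. Every continuous martingale from $\delta_x$ to $\nu$ is a FAM in law if and only if the support of $\nu$ has at most two points.
\end{thm}

\begin{proof}
The one-point case is trivial. If there are two points, an affine map takes them to $0$ and $1$. Let $(M_t)$ be a continuous martingale from $\delta_x$ to $\nu$, and let $\P_i$ be its law given $M_1=i$. We represent $X_1$ as a change point.

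Let $\Theta(k)$, $k\in\Z$, be independent processes, with law $\P_1$ for $k<0$ and $\P_0$ for $k\geqslant0$. Take $X_1\sim\nu$ independent of them, and put $O(k)=\Theta(k-X_1)$. For $k\neq0$, the conditional law of $O(k)$ does not depend on $X_1$. Hence $(O(0),X_1)$ has the law of $(M,M_1)$ and is independent of $(O(k))_{k\neq0}$. It follows that
\begin{equation}\label{cp}
\E[X_1\mid O_u(k):u\leqslant t,\ k\in\Z]=O_t(0).
\end{equation}
It suffices to show that a RAP generates the filtration in Eq.~\eqref{cp}.

Let $\tau=\sup\{t:M_t=x\text{ a.s.}\}<1$. For $t>\tau$, we have $\mathrm{Cov}[M_t,M_1]=\mathrm{Var}[M_t]>0$, so $\E_0[M_t]<\E_1[M_t]$. Let $b_t$ be the midpoint of these two numbers. The two-sided random walk defined by $\Sigma_t(0)=0$ and $\Sigma_t(k+1)-\Sigma_t(k)=\Theta_t(k)-b_t$ tends to $-\infty$ in both directions. Let $\kappa_t$ be its smallest maximiser. The same recipe applied to $(O_t(k))_k$ returns $X_1+\kappa_t$. By the maximal inequality for averages of non-negative i.i.d.\ variables,
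\[
\P[\kappa_t\neq0]\leqslant\frac{\E_0[M_t]}{b_t}+\frac{\E_1[1-M_t]}{1-b_t}\longrightarrow0\qquad\text{as }t\uparrow1 .
\]
We can therefore choose $(t_n)_{n\in\Z}$, increasing from $\tau$ to $1$, such that almost surely $\kappa_{t_n}=0$ for all large $n$.

Let $(N_t)$ interpolate linearly between the values $N_{t_{n+1}}=\kappa_{t_n}$. Extend $\Theta_t$ and $O_t$ from $\Z$ to $\R$ by linear interpolation, and set
\[
\Xi_t=\Theta_t(N_t+\cdot)=O_t(X_1+N_t+\cdot)\in C(\R).
\]
Then $(N,\Xi)$ is continuous and independent of $X_1$, and $(X_1+N,\Xi)$ generates the filtration in Eq.~\eqref{cp}, up to null sets. Proposition \ref{code} provides the RAP.

Conversely, suppose that the support has at least three points. Choose a half-line $C$ such that $0<\nu(C)<1$ and $\nu(\cdot\mid C)$ is non-degenerate, and let $a$ be the mean of $\nu(\cdot\mid C)$. On Wiener space, construct $Y\sim\nu$ by using $B_{1/2}$ to decide whether $Y\in C$, and $B_1-B_{1/2}$ to sample from the corresponding conditional law. The Brownian martingale closed by $Y$ is continuous and satisfies $\{M_{1/2}=a\}=\{M_1\in C\}$.

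Suppose that a FAM has this law. Since $M_{1/2}$ is not constant, $g_1(u)\neq0$ for some $u\leqslant1/2$. With $N=A_u/g_1(u)$, both $X_1+N$ and $\{X_1\in C\}$ are $\F^I_{1/2}$-measurable, up to null sets. Hence
\[
\E\big[(X_1-a)\,\e^{\ii\lambda(X_1-a)}\,\big|\,X_1\in C\big]\;\E[\e^{\ii\lambda N}]=0\qquad\text{for all }\lambda\in\R .
\]
The second factor is non-zero for small $\lambda$. So the characteristic function of $X_1-a$ given $X_1\in C$ has zero derivative near the origin. This forces $\nu(\cdot\mid C)=\delta_a$, a contradiction.
\end{proof}

\begin{rem}
The ssBm from a point to a two-point law is thus a FAM, although it violates Eq.~\eqref{pde}. The hypothesis on $\nu$ in Theorem \ref{rigid} cannot simply be dropped.
\end{rem}

\section{IB-MOT with a free driver}
A FAM receives information about $X_1$ only. In the factor models of \cite{BHM}, one may instead observe any random variables $\xi_j$ in Brownian noise. We show that FAMs can imitate such models without any change of the marginals. The driver reveals rapidly oscillating phases $\e^{\ii\lambda_jX_1}$, and a small rearrangement of $X_0$ stores a key that converts these phases into the $\xi_j$.

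\begin{prop}\label{factor}
Let $(X_0,X_1)$ be a martingale with atomless marginals $\mu,\nu$, and let $\xi_1,\dots,\xi_d$ be real random variables. Let $B^1,\dots,B^d$ be independent Brownian motions, independent of $\mathcal H=\sigma(X_0,X_1,\xi)$. Let $\gamma_j:[0,1)\to[0,\infty)$ be continuous and non-decreasing, with $\gamma_j(0)=0$, and put
\[
\widehat M_t=\E\big[X_1\,\big|\,X_0;\ \gamma_j(r)\xi_j+B^j_{\gamma_j(r)}:\ r\leqslant t,\ j\leqslant d\big].
\]
On an extension of the probability space, there are continuous FAMs $(M^n_t)$ with $M^n_0\sim\mu$ and $M^n_1=X_1$, such that $M^n_t\to\widehat M_t$ in $L^1$ for every $t<1$.
\end{prop}

\begin{proof}
On the event $\{\E[|X_1-X_0|\mid X_0]=0\}$, every martingale from $X_0$ to $X_1$ is constant. We leave $X_0$ unchanged there and argue conditionally on the complement. So we may assume that $\E[(X_1-X_0)^+\mid X_0]>0$ almost surely. Fix random variables $\psi_1,\psi_2,\dots$, bounded by $1$, whose span is dense in $L^1(\mathcal H)$. Let $\ee=2^{-n}$. Most dependence on $n$ is suppressed below.

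\emph{1. Cells.} For a dyadic interval $C$ of length $\ee^2/2$ with $\mu(C)>0$, write $\P_C=\P[\,\cdot\mid X_0\in C]$ and $x_C=\E_C[X_0]=\E_C[X_1]$. By martingale convergence, the value of $\E_C[(X_1-x_C)^+]$ on the cell containing $X_0$ tends to $\E[(X_1-X_0)^+\mid X_0]$. So there are finite families $\mathcal C_n$ of cells with $\E_C[(X_1-x_C)^+]\geqslant\ee$, such that $\Gamma_n=\{X_0\in\bigcup\mathcal C_n\}$ has probability tending to $1$. For $C\in\mathcal C_n$, the variable
\[
\chi=\frac{\1_{\{X_1>x_C\}}-\P_C[X_1>x_C]}{\E_C[(X_1-x_C)^+]}
\]
satisfies $\E_C[\chi]=0$, $\E_C[\chi X_1]=1$ and $|\chi|\leqslant1/\ee$.

\emph{2. The key.} For $\lambda\in\R^d$, let $U=(U_1,\dots,U_d)$, where $U_j$ is an $n^2$-th root of unity nearest to $\exp(\ii\lambda_jX_1-\ii\xi_j/n)$. We claim that $\lambda$ can be chosen so that, for all $C\in\mathcal C_n$ and all values $u$,
\begin{equation}\label{key}
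\big|\E_C[\psi\mid U=u]-\E_C[\psi]\big|\leqslant\ee^2/2,\qquad\psi\in\{X_1,\psi_1,\dots,\psi_n\}.
\end{equation}
Let $\psi\geqslant0$ be integrable, and consider the image of $\psi\cdot\P_C$ on the torus under $(\exp(\ii\lambda_jX_1-\ii\xi_j/n))_j$. Its Fourier coefficient at $p\in\Z^d\setminus\{0\}$ is $\E_C[\psi\,\e^{-\ii p\cdot\xi/n}\e^{\ii(p\cdot\lambda)X_1}]$. This is the Fourier transform at $p\cdot\lambda$ of a complex measure, which is atomless because $\nu$ is. By Wiener's lemma, its mean square over $\lambda\in[0,T]^d$ tends to $0$ as $T\to\infty$.

Hence, for finitely many $\psi$ and $C$, there is a sequence of $\lambda$ along which all these images converge weakly to $\E_C[\psi]$ times Haar measure. Applying this to $1$ and to the positive and negative parts of the variables in \eqref{key} proves the claim.

\emph{3. The new initial value.} Let $C\in\mathcal C_n$. Since $\mu$ is atomless, there is a Borel map $x\mapsto u(x)$ that sends $\mu(\cdot\mid C)$ to the $\P_C$-law of $U$. For $x\in C$, define a number $b(x)$ and a measure $\P_x$ on $\mathcal H$ by
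\begin{align*}
\ee\,b(x)&=x-x_C-(1-\ee)\big(\E_C[X_1\mid U=u(x)]-x_C\big),\\
\P_x&=(1-\ee)\,\P_C[\,\cdot\mid U=u(x)]+\ee\,(1+b(x)\chi)\cdot\P_C .
\end{align*}
By \eqref{key}, $|b|\leqslant\ee$, so $\P_x$ is a probability measure. By construction, $\E_x[X_1]=x$. Moreover, $b$ has mean zero under $\mu(\cdot\mid C)$, so $\int\P_x\,\mu(\mathrm{d}x\mid C)=\P_C$.

Using an independent randomisation, we can thus define $X^n_0$ on $\{X_0\in C\}$ so that its joint law with $\mathcal H$ is $\mu(\mathrm{d}x\mid C)\,\P_x$. Off $\Gamma_n$, put $X_0^n=X_0$ and $u_j=1$. Then $X^n_0\sim\mu$, $\E[X_1\mid X^n_0]=X^n_0$, and $\Gamma_n\in\sigma(X^n_0)$. For $k\leqslant n$, we have $|\E_x[\psi_k]-\E_C[\psi_k]|\leqslant2\ee$. Martingale convergence and the density of the span give
\begin{equation}\label{cond}
\E[\psi\mid X^n_0]\to\E[\psi\mid X_0]\quad\text{in }L^1,\qquad\psi\in L^1(\mathcal H).
\end{equation}

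\emph{4. The driver.} Put $\zeta_j=\e^{\ii\lambda_jX_1}/u_j(X^n_0)$ and $h^n_j=n(\zeta_j-1)$. On $\Gamma_n$, outside an event of probability at most $2^{-n}$, we have $U=u(X^n_0)$, and therefore
\begin{equation}\label{signal}
\big|h^n_j-n(\e^{\ii\xi_j/n}-1)\big|\leqslant\pi/n .
\end{equation}
Hence $h^n_j\to\ii\xi_j$ in probability. Take further independent Brownian motions $\widetilde B^j$ and an independent Brownian bridge $\beta$, and write $\mathbf B^j=\widetilde B^j+\ii B^j$. With $N_t=n\beta_t/t$, consider the observations
\[
Z_t=X_1+N_t,\qquad R^j_t=\gamma_j(t)h^n_j+\mathbf B^j_{\gamma_j(t)} .
\]
Given $X_0^n$ and $Z_t$, knowing $R^j_t$ is equivalent to knowing
\[
\Xi^j_t=\e^{-\ii\lambda_jZ_t}u_j(X^n_0)\big(R^j_t+n\gamma_j(t)\big)=\e^{-\ii\lambda_jN_t}\big(n\gamma_j(t)+\bar\zeta_j\mathbf B^j_{\gamma_j(t)}\big).
\]
Planar Brownian motion is rotation invariant, so $(N,\Xi)$ is independent of $(X^n_0,X_1)$. By Proposition \ref{code},
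\[
M^n_t=\E[X_1\mid X^n_0;\ Z_r,R_r:0<r\leqslant t]
\]
is a FAM. It is continuous on $(0,1)$ by Bayes' formula, and at $1$ because $Z_t\to X_1$. It is continuous at $0$ by Blumenthal's zero--one law: given $X^n_0$, the law of the observations up to time $1/2$ is equivalent to that of the noise.

\emph{5. Convergence.} For $t=0$, use \eqref{cond} with $\psi=X_1$. Fix $t\in(0,1)$ and omit the indices with $\gamma_j(t)=0$. Given $X^n_0$, the vector $(R_t,Z_t/n)$ is a sufficient statistic. It equals $a^n+G$, where $G$ is an independent Gaussian vector that does not depend on $n$, and
\[
a^n=\big((\gamma_j(t)h^n_j)_j,\,X_1/n\big)\longrightarrow a=\big((\ii\gamma_j(t)\xi_j)_j,\,0\big)\quad\text{in probability}.
\]
If $\varphi$ is the density of $G$, then
\[
M^n_t=\frac{\E[X_1\varphi(z-a^n)\mid X^n_0]}{\E[\varphi(z-a^n)\mid X^n_0]}\bigg|_{z=a^n+G}.
\]
The same formula with $(a,X_0)$ in place of $(a^n,X_0^n)$ gives $\widehat M_t$. For fixed $z$, the numerator and the denominator converge in $L^1$, by dominated convergence and \eqref{cond}. The limit of the denominator is positive. Both are Lipschitz in $z$, with constants bounded in $L^1$. Hence $M^n_t\to\widehat M_t$ in probability, and in $L^1$ by uniform integrability.
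\end{proof}

\begin{thm}\label{dense}
Let $(M_t)$ be a continuous martingale whose marginals $\mu$ and $\nu$ at times $0$ and $1$ are atomless. On an extension of the probability space, there are continuous FAMs $(M^n_t)$ from $\mu$ to $\nu$ such that $\sup_t|M^n_t-M_t|\to0$ in probability.
\end{thm}

\begin{proof}
Let $0=t_0<t_1<\dots<t_d<1$. In Proposition \ref{factor}, take $X=(M_0,M_1)$, $\xi_j=\alpha M_{t_j}$ with $\alpha>0$, and Brownian motions independent of $(M_t)$. Let $\gamma_j$ equal $0$ up to $t_{j-1}$ and $1$ from $t_j$ on. Then $\widehat M_{t_j}$ is a conditional expectation of $M_{t_j}$, given data that include $M_{t_j}+B^j_1/\alpha$. So $\E|\widehat M_{t_j}-M_{t_j}|\leqslant2/\alpha$. We therefore obtain FAMs $(M^n_t)$ from $\mu$ to $\nu$, with $M^n_1=M_1$, such that
\[
\E\Big[\max_{0\leqslant j\leqslant n}|M^n_{j/n}-M_{j/n}|\Big]\longrightarrow0.
\]

The martingale property upgrades this to uniform convergence, as in \cite{Aldous}. Let $t^-<t\leqslant t^+$ be the consecutive grid points around $t$. For $\delta>0$, let $T$ be the first time at which $|M^n_t-M^n_{t^-}|=\delta$. Optional sampling gives
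\[
\delta\,\P[T\leqslant1]\leqslant\E\big[|M^n_{T^+}-M^n_{T^-}|\,\1_{\{T\leqslant1\}}\big].
\]
The integrand tends to $0$ in probability, since $(M_t)$ is continuous. On $\{T\leqslant1\}$ it is at most $|M^n_{T^+}|+|M^n_T|+\delta$. This bound is uniformly integrable, because both stopped values are conditional expectations of $M_1$. So $\P[T\leqslant1]\to0$ for every $\delta$, which proves the claim.
\end{proof}

\begin{rem}
The assumption on $\mu$ cannot be omitted. Let $\mu=\delta_{3/2}$, let $\nu$ be uniform on $[0,3]$, and let $(M_t)$ be continuous with $M_{1/2}=\E[M_1\mid\1_{\{M_1<1\}}]$. Suppose that FAMs from $\mu$ to $\nu$ converge to $(M_t)$ in law. The event $\{M^n_{1/2}<1\}$ asymptotically distinguishes $X_1\in[0,1)$ from $X_1\in[1,3]$. Its translate by $\theta_1$ then distinguishes $X_1\in[1,2)$ from $X_1\in[2,3]$. Hence $\E[(X_1-M^n_{1/2})\1_{\{X_1\geqslant2\}}]\to0$, whereas the limit must be $1/6$.
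\end{rem}

For a continuous martingale with $\mathrm{d}\langle M\rangle_t=\sigma_t^2\rd t$ and $\sigma_t\geqslant0$, let $\K(M)=\E[\int_0^1\sigma_t\rd t]$. This is the objective of MBB. For the Gauss--Markov drivers in \cite{KM2}, it is also the objective of IB-MOT, see Proposition 3.3 and Remark 3.4 there. By \emph{IB-MOT with a free driver}, we mean the maximisation of $\K$ over all continuous FAMs from $\mu$ to $\nu$ with absolutely continuous quadratic variation.

\begin{thm}\label{value}
Let $(\mu,\nu)$ be an irreducible pair of atomless measures with finite second moments. Then IB-MOT with a free driver has the same value as MBB. If $\nu$ is not singular, the value is attained if and only if $\nu=\mu*\mathcal N(0,a^2)$ for some $a>0$.
\end{thm}

\begin{proof}
Let $S_t=f(t,W_t)$ be the ssBm, so that $\K(S)$ is the value of MBB and bounds $\K$ on FAMs. Put $X=(S_0,S_1)$, $\xi=W_1-W_0$ and $\gamma(t)=t/(1-t)$. Then $\K(S)=\E[\langle S,W\rangle_1]=\E[X_1\xi]$. The variable $W_0$ is a function of $S_0$, and
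\[
\frac{W_t-W_0}{1-t}=\gamma(t)\xi+B_{\gamma(t)}
\]
for a Brownian motion $(B_s)$ independent of $(W_0,\xi)$. So Proposition \ref{factor} applies with $d=1$ and $\widehat M=S$.

Let $(M^n_t)$ be the FAMs constructed in its proof, with filtrations $(\F^n_t)$. By the filtering equation, their volatilities are given by
\[
(1-t)^2(\sigma^n_t)^2=\big|\mathrm{Cov}[X_1,h^n\mid\F^n_t]\big|^2+n^{-2}\,\mathrm{Var}[X_1\mid\F^n_t]^2 .
\]
Since $\Gamma_n\in\F^n_0$, it follows that
\[
(1-t)\,\E[\sigma^n_t]\geqslant\E\big[(X_1-M^n_t)\,\1_{\Gamma_n}\operatorname{Im}h^n\big].
\]
By \eqref{signal}, $\1_{\Gamma_n}\operatorname{Im}h^n\to\xi$ in $L^2$, because $|\operatorname{Im}h^n|\leqslant n$ and the exceptional event has probability at most $2^{-n}$. Also $M^n_t\to S_t$ in $L^2$, because the squares are uniformly integrable. The right-hand side therefore tends to
\[
\E[(X_1-S_t)\xi]=\E[X_1(W_1-W_t)]=(1-t)\,\E[X_1\xi].
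\]
Fatou's lemma gives $\liminf_n\K(M^n)\geqslant\K(S)$, so the two values agree. By uniqueness in MBB, a FAM attains this value exactly when it has the law of $(S_t)$. Corollary \ref{ssbm} completes the proof.
\end{proof}

\section{Conclusion}
Independent additive noise imposes a symmetry on a FAM: translating the signal translates the observation. When the martingale is a diffusion with non-singular terminal law, this symmetry forces the relevant part of the noise to be Gaussian. It singles out the F\"ollmer martingales without any appeal to entropy or optimisation. For a two-point terminal law and a fixed starting point, the symmetry is no constraint. We have not classified the diffusion FAMs whose terminal law is singular and has at least three points in its support.

The exact description is unstable under limits. For atomless marginals, FAMs give the same model-free bounds for bounded continuous path functionals as all continuous martingales do. For irreducible atomless marginals, any gap between the values of IB-MOT and MBB is due to fixing the noise and the interpolating coefficients.

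\begin{thebibliography}{99}
\bibitem{Aldous} Aldous, D. (1989) Stopping times and tightness II. \emph{Ann. Probab.} 17, 586--595.
\bibitem{AV} Awan, J. and Vadhan, S. (2023) Canonical noise distributions and private hypothesis tests. \emph{Ann. Statist.} 51, 547--572.
\bibitem{BBBL} Backhoff, J., Beiglb\"ock, M., Bifronte, G. and Ley, A. (2026) Bridging classical and martingale Schr\"odinger bridges. arXiv:2604.01299.
\bibitem{BBHK} Backhoff-Veraguas, J., Beiglb\"ock, M., Huesmann, M. and K\"allblad, S. (2020) Martingale Benamou--Brenier: a probabilistic perspective. \emph{Ann. Probab.} 48, 2258--2289.
\bibitem{BL} Beiglb\"ock, M. and Lacker, D. (2018) Denseness of adapted processes among causal couplings. arXiv:1805.03185.
\bibitem{BHM} Brody, D. C., Hughston, L. P. and Macrina, A. (2008) Information-based asset pricing. \emph{Int. J. Theor. Appl. Finance} 11, 107--142.
\bibitem{CE} Campbell, S. and Engelund, K. K. (2026) Embedding martingale diffusions as binary posteriors in sequential inference. arXiv:2607.20373.
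\bibitem{EKV} Ekstr\"om, E., Karatzas, I. and Vaicenavicius, J. (2019) Bayesian sequential least-squares estimation for the drift of a Wiener process. arXiv:1901.05410.
\bibitem{Ferguson} Ferguson, T. S. (1962) Location and scale parameters in exponential families of distributions. \emph{Ann. Math. Statist.} 33, 986--1001.
\bibitem{Kallenberg} Kallenberg, O. (2002) \emph{Foundations of Modern Probability}, 2nd edition. Springer.
\bibitem{KMcG} Karlin, S. and McGregor, J. (1959) Coincidence probabilities. \emph{Pacific J. Math.} 9, 1141--1164.
\bibitem{KM1} Kassis, G. and Macrina, A. (2023) Arcade processes for informed martingale interpolation. arXiv:2301.05936.
\bibitem{KM2} Kassis, G. and Macrina, A. (2024) Information-based martingale optimal transport. arXiv:2410.16339, version of January 2026.
\bibitem{NW} Nutz, M. and Wiesel, J. (2024) On the martingale Schr\"odinger bridge between two distributions. arXiv:2401.05209.
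\end{thebibliography}
\end{document}
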